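# ONE ROLLOUT AGAINST THE REST: A SHORT PROOF OF THE ENVIRONMENT-SHARING RISK CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leave-one-out policy gradients compare each rollout with the other members of its group. When a group shares environmental inputs, an exact mean-squared error formula decides whether sharing improves the gradient estimate. Existing derivations treat the estimator as a sum over pairs of rollouts and then project or square that sum. In this paper, we prove the formula without summing over pairs. By symmetry, the variance of a group gradient equals its covariance with one rollout's contribution. That covariance involves only two independent objects: the rollout and the average of the others. A three-line calculation then gives the conditional risk for every group size, and total variance gives the sharing criterion under the original assumptions.

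## 1 INTRODUCTION

Group-based reinforcement learning replaces a learned baseline with rewards from other attempts at the same task. The raw leave-one-out (raw-LOO) estimator weights each trajectory's score by its reward minus the mean reward of the other members (Kool et al., 2019; Ahmadian et al., 2024). In a stochastic environment, a group can also reuse one draw of the environmental inputs. This removes noise from reward comparisons but leaves fewer independent environments in the batch.

Theorem 2 of *Sharing Environment Randomness* (Anonymous, 2026), the source paper, resolves this trade-off exactly. The difficulty in proving it is that every reward enters every other member's baseline. The summands therefore remain dependent even after the shared input is fixed. Must a proof track all these dependencies?

We show that it is enough to follow one member. Our contributions are twofold:

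1. **A shorter proof of the full criterion.** We obtain the mean, the exact risk and the necessary and sufficient sharing condition without U-statistic theory or a case analysis of indices.
2. **An explanation of the finite-group correction.** Its two parts arise from the two ways a rollout interacts with its group: it receives a noisy baseline, and its reward enters the other baselines.

The theorem belongs to the source paper, and its conditional core is the classical variance of a sample covariance. Only the argument is offered as a contribution.

## 2 Related Work

**Shared randomness in rollout groups.** Sakib (2026) derives an exact pairing condition under one-sided grader noise and gives an example in which reward contrasts improve while gradient variance grows. Anonymous (2026) treats general shared inputs. Its proof conditions on those inputs, uses the U-statistic representation studied by Zhou et al. (2026), and applies the decomposition of Hoeffding (1948). We prove the same statement directly from the definition of the estimator.

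**Variance of leave-one-out gradients.** The closest elementary approach splits the estimator into an oracle-baseline term and a baseline error. Titsias & Shi (2022) use this split to compare LOO with the oracle. Bansal et al. (2026) use it to obtain the exact dependence on group size, and Bai et al. (2026, Lemma F.5) use it for a second-moment bound. Han & Hu (2026, §3.1) obtain the exact conditional formula by quoting the scalar sample-covariance result and adding coordinates. Benhamou (2018) gives a direct moment expansion for the sample variance. Our proof neither quotes the scalar result nor squares the total baseline error.

**Isolating one observation.** The ingredients we combine are standard. That an independent baseline leaves the mean unchanged goes back to Williams (1992). The covariance identity for an exchangeable sum is folklore; see Banić & Elezović (2026, Lemma 3.6) for a recent use. Equation 7 is a form of the one-observation update of Welford (1962). Stability analyses likewise use conditional centring to discard terms that do not involve a given observation (Feldman & Vondrák, 2018; Lei, 2025).

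## 3 Environment Sharing: Gradient Risk from One Rollout

### 3.1 Setting

Fix a task $x$ and a policy parameter $\theta_0$. An input tape $z=(C,U)$ determines the environment's responses to actions. The tape is independent of the policy's random numbers, and its law does not depend on $\theta$. A rollout has bounded horizon, a reward $R\in[0,1]$ with no explicit dependence on $\theta$, and score

$$s=\sum_t\nabla_\theta\log\pi_\theta(a_t\mid h_{t-1})\big|_{\theta_0}.$$

We retain the source paper's score conditions. The policy is differentiable with support not depending on $\theta$, differentiation commutes with expectation, and $\mathbb E\|s\|^2<\infty$. These give $\mathbb E[s\mid z]=0$ (Appendix A.2).

**Assumption 1** (Group sampling). *A batch consists of $P$ i.i.d. groups of size $G\ge2$. Each group draws one shared variable: $C$ under partial sharing, $(C,U)$ under full sharing, or a constant under independent collection. Given this variable, the pairs $(s_i,R_i)$ are independent, each with the corresponding conditional law of a single rollout.*

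From now on, $C$ denotes whichever variable is shared. In all three designs $\mathbb E[s\mid C]=0$, and a single rollout has the same marginal law.

### 3.2 The finite-group criterion

Let $\bar R_{-i}$ be the mean reward of the members other than $i$. The group gradient is

$$Y=\frac1G\sum_{i=1}^G T_i,\qquad T_i=s_i(R_i-\bar R_{-i}).\tag{1}$$

The batch gradient averages $Y$ over the $P$ groups and uses $N=PG$ rollouts. With $m_C=\mathbb E[R\mid C]$, $g_C=\mathbb E[sR\mid C]$ and $g_x=\mathbb E[sR]$, define

$$\begin{aligned}
\beta_C&=\mathbb E\|g_C-g_x\|^2,\qquad v_C=\mathbb E\operatorname{tr}\operatorname{Cov}\big(s(R-m_C)\mid C\big),\\
u_C&=\mathbb E\big[\mathbb E(\|s\|^2\mid C)\operatorname{Var}(R\mid C)+\|g_C\|^2\big].
\end{aligned}\tag{2}$$

A subscript $0$ refers to independent collection.

**Theorem 1** (Raw-LOO risk; Anonymous, 2026, Theorem 2). *In this setting, under Assumption 1, the batch gradient has mean $g_x$ and mean-squared error*

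$$\mathcal R_C(G,N)=\frac{G\beta_C+v_C+u_C/(G-1)}{N}.\tag{3}$$

*For common $N$ and $G$, sharing has strictly smaller risk than independent collection exactly when*

$$G\beta_C+v_C-v_0+\frac{u_C-u_0}{G-1}<0.\tag{4}$$

*Proof sketch.* Given $C$, the variance of $Y$ is its covariance with $T_1$. The mean of $T_1$ is unaffected by the other members, so only the terms of $Y$ containing member 1 contribute. Appendix A.1 gives the complete proof.

### 3.3 What does following one rollout save?

Put $X_i=R_i-m_C$. Both the U-statistic proof and the oracle split lead to the second moment of

$$\sum_{i\ne j}s_iX_j.\tag{5}$$

The first reaches this sum by symmetrizing a kernel and computing two projections, and evaluates it by projection orthogonality. The second reaches it directly. To be self-contained, either must evaluate $\mathbb E\langle s_iX_j,s_kX_l\rangle$ according to which indices coincide, count the surviving terms, and check orthogonality to the oracle term.

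Our proof never forms this sum. It compresses the other members into their average before taking any product. The group size then enters the covariance only through the fact that averaging $G-1$ i.i.d. terms divides covariances by $G-1$.

The calculation also explains $u_C$. The part $\mathbb E(\|s\|^2\mid C)\operatorname{Var}(R\mid C)$ comes from the noise in a member's own baseline. The part $\|g_C\|^2$ comes from the covariance of that noise with the member's effect on the other baselines.

## 4 Conclusion

The exact risk of environment sharing follows from one covariance between a rollout's contribution and its group gradient. Symmetry and the baseline identity reduce that covariance to moments of two independent pairs. The argument covers independent collection, partial sharing and full sharing for every $G\ge2$.

## AI USE STATEMENT

The proof and text were produced by an AI system.

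## REFERENCES

Arash Ahmadian et al. Back to basics: Revisiting REINFORCE style optimization for learning from human feedback in LLMs. *arXiv:2402.14740*, 2024.

Anonymous. Sharing environment randomness: When reward variance falls but gradient risk rises. Submission to ICLR 2027, 2026.

Hao Bai, Jiarui Yao, and Tong Zhang. Enabling token-wise importance sampling in off-policy RLVR with proximal KL regularization. *arXiv:2610.18738*, 2026.

Nikola Banić and Neven Elezović. Discrete total variation under the multinomial, Part 2: Variance under the uniform null. *arXiv:2610.17046*, 2026.

Rachit Bansal, Clara Mohri, Natalie Abreu, David Alvarez-Melis, and Sham Kakade. Critical batch size for LLM policy optimization. *arXiv:2612.07110*, 2026.

Eric Benhamou. A few properties of sample variance. *arXiv:1809.03774*, 2018.

Vitaly Feldman and Jan Vondrák. Generalization bounds for uniformly stable algorithms. *arXiv:1812.09859*, 2018.

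Shuo Han and Ziqing Hu. Baselines and score centering in policy gradient estimation. *arXiv:2610.22263*, 2026.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19(3):293–325, 1948.

Wouter Kool, Herke van Hoof, and Max Welling. Buy 4 REINFORCE samples, get a baseline for free! In *ICLR Workshop on Deep Reinforcement Learning Meets Structured Prediction*, 2019.

Jing Lei. A modern theory of cross-validation through the lens of stability. *arXiv:2505.23592*, 2025.

Nazmus Sakib. Luck is not skill: When do paired rollouts help group-relative RL of LLM agents? *arXiv:2609.24144*, 2026.

Michalis K. Titsias and Jiaxin Shi. Double control variates for gradient estimation in discrete latent variable models. In *AISTATS*, 2022. arXiv:2111.05300.

B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4(3):419–420, 1962.

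Ronald J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.

Hongyi Zhou, Kai Ye, Erhan Xu, Jin Zhu, Ying Yang, Shijin Gong, and Chengchun Shi. Demystifying group relative policy optimization: Its policy gradient is a U-statistic. *arXiv:2603.01162*, 2026.

## A PROOFS AND ASSUMPTIONS

### A.1 Proof of Theorem 1

For random vectors, write $\operatorname{cov}(A,B)=\mathbb E\langle A-\mathbb EA,\,B-\mathbb EB\rangle$ and $\operatorname{var}(A)=\operatorname{cov}(A,A)$. Every vector below is square-integrable because rewards are bounded and $\mathbb E\|s\|^2<\infty$.

**One group.** In this step, all moments and independence statements are conditional on $C$. Replacing each $R_i$ by $X_i=R_i-m_C$ leaves every $T_i$ unchanged. The pairs $(s_i,X_i)$ are i.i.d. and centred, with $\mathbb E[s_iX_i]=g_C$.

Write $(s,X)$ for the first pair and $(\bar s,\bar X)$ for the average of the other $G-1$ pairs. These two pairs are independent and centred, and averaging gives

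$$\mathbb E[\bar X^2]=\frac{\mathbb E[X^2]}{G-1},\qquad \mathbb E[\bar s\bar X]=\frac{g_C}{G-1}.\tag{6}$$

Member 1 contributes $T_1=sX-s\bar X$, and it enters each other $T_i$ only through the term $-s_iX/(G-1)$. Hence

$$GY=sX-s\bar X-\bar sX+W,\tag{7}$$

where $W$ depends only on members $2,\dots,G$. Given those members, $T_1$ has the constant mean $g_C$, so $\operatorname{cov}(T_1,W)=0$. Permuting the members preserves $Y$ and their joint law, so $\mathbb EY=\mathbb ET_1=g_C$ and $\operatorname{var}(Y)=\operatorname{cov}(T_1,Y)$. Therefore

$$\begin{aligned}
G\operatorname{var}(Y)&=\operatorname{cov}\big(sX-s\bar X,\;sX-s\bar X-\bar sX\big)\\
&=\operatorname{var}(sX)+\mathbb E\big[\|s\|^2\bar X^2\big]+\mathbb E\langle sX,\bar s\bar X\rangle\\
&=\operatorname{var}(sX)+\frac{\mathbb E\|s\|^2\,\mathbb E[X^2]+\|g_C\|^2}{G-1}.
\end{aligned}\tag{8}$$

The second line holds because $s\bar X$ and $\bar sX$ have mean zero given member 1, so they are centred and uncorrelated with $sX$. The third uses independence and equation 6.

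**The batch.** Now average over $C$. The mean of $Y$ is $\mathbb Eg_C=g_x$, and the last line of equation 8 averages to $v_C+u_C/(G-1)$. By total variance,

$$G\operatorname{var}(Y)=G\beta_C+v_C+\frac{u_C}{G-1}.$$

The average of $P$ independent groups has mean $g_x$ and risk $\operatorname{var}(Y)/P=G\operatorname{var}(Y)/N$, which is equation 3. Independent collection has the same target $g_x$ and a constant shared variable, so $\beta_0=0$. Subtracting the two risks gives equation 4. ∎

### A.2 The score identity

We recall the standard fact used in §3.1. Given the tape $z$, the action sequence $a$ determines the trajectory and has density $p_\theta(a\mid z)=\prod_t\pi_\theta(a_t\mid h_{t-1})$. Thus $s=\nabla_\theta\log p_\theta(a\mid z)|_{\theta_0}$, and the score conditions give

$$\mathbb E[s\mid z]=\nabla_\theta\int p_\theta(a\mid z)\,da\,\Big|_{\theta_0}=\nabla_\theta 1=0,$$

where the integral is a sum for discrete actions. Each shared variable in Assumption 1 is a function of $z$, so $\mathbb E[s\mid C]=0$.
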